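\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Un}{\mathbb{U}_n}
\newcommand{\1}{\mathbf{1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Asymptotic Linearity\\ for De-biased Estimates of Powers of SHAP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean absolute SHAP and the mean squared SHAP are standard summaries of how much a feature matters to an outcome. Whitehouse, Sawarni, and Syrgkanis showed that these quantities, and every absolute moment of order $p\geq 1$ of the SHAP curve, can be estimated at the root-$n$ rate by a de-biased U-statistic, which they smooth when $p<2$. Their proof develops a central limit theorem for smoothed U-statistics with estimated nuisances and verifies its conditions in each of the two regimes.

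We give a short, self-contained proof for the same estimators that treats all $p\geq1$ at once, under slightly weaker hypotheses. The estimated score differs from the true, unsmoothed score by a centered term that is small in $L^2$ and a remainder that is $o_\P(n^{-1/2})$ in $L^1$. The smoothing error has constant sign, so it can be placed in the remainder at no cost. One variance calculation finishes the argument. The only distributional limit theorem used is the central limit theorem for i.i.d.\ sums.
\end{abstract}

\section{Introduction}

An analyst who ranks features by importance needs to know how much of the ranking is sampling noise. Many such rankings come from Shapley additive explanations (SHAP)~\cite{lundberg2017,shapley1953}. Let $X\in\R^d$ be a feature vector, $Y$ an outcome, and $\mu_0(x):=\E[Y\mid X=x]$. For a feature $a\in[d]$ and a function $h$, put
\begin{equation}
\label{eq:psi}
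\psi_a(x,x';h):=\sum_{S\subset[d]\setminus\{a\}}w(S)\big\{h(x_{S\cup a},x'_{-(S\cup a)})-h(x_S,x'_{-S})\big\},
\qquad w(S):=\frac1d\binom{d-1}{|S|}^{-1}.
\end{equation}
The SHAP curve is $\phi_a(x):=\E[\psi_a(x,X';\mu_0)]$, where $X'$ is an independent copy of $X$. The global importance of feature $a$ is summarized by $\theta_p:=\E|\phi_a(X)|^p$, most often with $p=1$ or $p=2$.

Whitehouse, Sawarni, and Syrgkanis~\cite{wss} constructed asymptotically linear estimators of $\theta_p$. Their two main theorems cover $p\geq2$ (Theorem~3.3) and $1\leq p<2$ (Theorem~3.7). In the second regime, they replace $|u|^p$ by a smooth surrogate that depends on the sample size. Their proof centers the estimator at the resulting smoothed parameter, and so has to follow a sequence of scores as it converges to a limit. This takes a dedicated central limit theorem (their Theorem~C.1). Its five conditions concern first and second Gateaux derivatives, convergence of the score, stochastic equicontinuity, and moments of order $2+\epsilon$. We show that the estimator can instead be compared directly with the unsmoothed score, which does not depend on the sample size.

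\subsection{Our Contributions}

Theorem~\ref{thm:main} contains both main theorems of~\cite{wss}, with the same estimators, nuisance rates, smoothing parameters, and influence function. The contribution is the proof, which uses no result from that paper.
\begin{enumerate}
\item In Section~\ref{sec:all}, we write down a pointwise identity of the form
\[
\text{estimated score}-\text{true unsmoothed score}
=\underbrace{A}_{\text{centered, }\|A\|_2=o_\P(1)}+\underbrace{R}_{\|R\|_1=o_\P(n^{-1/2})}.
\]
Both the smoothing error and the Taylor error of the surrogate go into $R$. The surrogate lies below $|u|^p$, so the $L^1$ norm of the smoothing error equals the smoothing bias, which has to be $o(n^{-1/2})$ anyway. The triangle inequality then handles $R$, and one variance bound handles the rest. This removes the smoothed central limit theorem, the verification of its conditions, and all Gateaux derivatives.
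\item In Section~\ref{sec:irregular}, we shorten the analysis of the surrogate. Its derivative bounds follow from one auxiliary function that does not involve the smoothing parameter. Its bias bound follows from one application of Tonelli's theorem.
\end{enumerate}
Several hypotheses of~\cite{wss} go unused in this argument, and we list them in Remark~\ref{rmk:compare}. We do not revisit that paper's separate results on learning $\phi_a$ by empirical risk minimization.

\subsection{Related Work}

SHAP is due to Lundberg and Lee~\cite{lundberg2017}, and Lundberg et al.~\cite{lundberg2020} aggregate it into global summaries. The score, the $\tanh$ surrogate, the representers, and the influence function used below are all due to~\cite{wss}, as is the change of measure in Lemma~\ref{lem:rep}. We know of no proof of their theorems other than the original. Williamson and Feng~\cite{williamson2020} and, more recently, Gnasso~\cite{gnasso2026} give confidence intervals for Shapley values of predictive performance, which are different estimands.

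Splitting the error of an orthogonal score into centered terms and a product of nuisance errors is a standard device in de-biased machine learning~\cite{dml}. We borrow it from Chernozhukov et al.~\cite{lr} and Chernozhukov, Newey, and Singh~\cite{cns}. The finite-sample theorem in~\cite{cns} is the closest in spirit to our argument, but concerns sample averages, linear functionals, and bounded representers. Escanciano and Terschuur~\cite{et} develop the device for U-statistics with a fixed moment function. Our addition is to anchor the splitting at the unsmoothed score, so that it also absorbs the smoothing. The variance calculation in Lemma~\ref{lem:u} is Hoeffding's~\cite{hoeffding}.

Lastly, the idea of smoothing with a surrogate that is exact at the point of non-differentiability comes from work on optimal policy values~\cite{chen2023,wcas}. The margin condition we use is the usual one from classification and treatment choice~\cite{audibert,luedtke}.

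\section{Background}

\paragraph{Notation}
The vector $(x_S,x'_{-S})$ takes its coordinates in $S$ from $x$ and its other coordinates from $x'$. We write $Z=(X,Y)$ and $Z'=(X',Y')$ for independent draws from the data distribution $P_Z$. For a function of one or two observations, $\|\cdot\|_r$ is the $L^r$ norm under $P_Z$ or $P_Z\otimes P_Z$, with any nuisance estimates held fixed. We set $\sgn(0)=0$. For a kernel $k(z,z')$, not necessarily symmetric, and a sample $Z_1,\dots,Z_n$ with $n\geq2$, define
\[
\Un k:=\frac1{n(n-1)}\sum_{i\neq j}k(Z_i,Z_j),
\qquad
\Pi k(z):=\E[k(z,Z')]+\E[k(Z',z)].
\]
Thus $\Un k$ is the usual U-statistic of the symmetrized kernel $\frac12\{k(z,z')+k(z',z)\}$.

\paragraph{Data Generating Process and Assumptions}
Let $Q_S$ be the law of $(X_S,X'_{-S})$. The following assumption is in force throughout.

\begin{ass}
\label{ass:dgp}
The outcome $Y$ is almost surely bounded. For each $S\subset[d]$, the law $Q_S$ has a density $\omega_S\in L^2(P_X)$ with respect to $P_X$.
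\end{ass}

Set $W:=\max_{S\subset[d]}\omega_S$. Then $W\in L^2(P_X)$, and $W\geq\omega_\emptyset=1$.

\paragraph{The SHAP Curve}
We use two features of Equation~\eqref{eq:psi}: it is linear in $h$, and the weights $w(S)$ are nonnegative and sum to one. Since $Q_S\ll P_X$, it follows that $|\psi_a(X,X';\mu_0)|$ and $|\phi_a(X)|$ are at most $2\|Y\|_\infty$ almost surely.

\section{Inference on Powers of SHAP}
\label{sec:shap}

We first recall the estimators of~\cite{wss} in the two regimes, stating the one lemma that goes with each. We then give the identity on which the proof rests and state the theorem. All remaining proofs are in Appendix~\ref{app:proofs}.

\subsection{The Estimator When $p\geq2$}

Let $\wh g=(\wh\phi,\wh\mu,\wh\gamma,\wh\alpha)$ be nuisance estimates that are independent of the sample. The estimator is $\wh\theta_n:=\Un\wh m$, where
\begin{equation}
\label{eq:score}
\wh m(z,z'):=f_n\big(\wh\phi(x)\big)+\wh\gamma(x)\big\{\psi_a(x,x';\wh\mu)-\wh\phi(x)\big\}+\wh\alpha(x')\big\{y'-\wh\mu(x')\big\}.
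\end{equation}
For $p\geq2$, one takes $f_n(u):=|u|^p$. To describe the targets of $\wh\gamma$ and $\wh\alpha$, let $\gamma$ be any bounded function, write $\gamma^S(x):=\E[\gamma(X)\mid X_S=x_S]$, and define
\[
T\gamma:=\sum_{S\subset[d]\setminus\{a\}}w(S)\big\{\gamma^{S\cup a}\,\omega_{S\cup a}-\gamma^S\,\omega_S\big\}.
\]
For every $p\geq1$, the true nuisances are
\[
g_p:=(\phi_a,\mu_0,\gamma_p,\alpha_p),\qquad
\gamma_p:=p\sgn(\phi_a)|\phi_a|^{p-1},\qquad \alpha_p:=T\gamma_p.
\]
The first lemma says that $T$ is the adjoint of the map sending a regression function to its SHAP curve.

\begin{lemma}
\label{lem:rep}
For bounded functions $\gamma$ and $h$, we have
\[
\E[\gamma(X)\psi_a(X,X';h)]=\E[(T\gamma)(X)h(X)].
\]
Moreover, $|T\gamma|\leq2\|\gamma\|_\infty W$ almost surely, and $\|\psi_a(\cdot,\cdot\,;h)\|_2\leq2\max_S\|h\|_{L^2(Q_S)}\leq2\|Wh\|_2$.
\end{lemma}

\subsection{The Estimator When $1\leq p<2$}
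\label{sec:irregular}

When $p<2$, the estimator is still $\Un\wh m$, but Equation~\eqref{eq:score} uses $f_n:=\varphi_{p,\beta_n}$, where
\[
\varphi_{p,\beta}(u):=|u|^p\tanh\big(\beta|u|^{2-p}\big)
\]
and $\beta_n>0$ is a smoothing parameter. The error of this surrogate is concentrated at small nonzero values of $u$. We therefore limit the mass that $\phi_a(X)$ places there, leaving $\P(\phi_a(X)=0)$ unrestricted.

\begin{ass}
\label{ass:margin}
There are $K,\delta>0$ such that $\P(0<|\phi_a(X)|\leq s)\leq Ks^\delta$ for all $s>0$.
\end{ass}

The next lemma takes the place of Lemmas~B.1 and~3.6 of~\cite{wss}.

\begin{lemma}
\label{lem:smooth}
Let $1\leq p<2$ and $\beta>0$.
\begin{enumerate}
\item[(a)] The derivative $\varphi_{p,\beta}'$ exists on $\R$, is $2\beta$-Lipschitz, and satisfies $|\varphi_{p,\beta}'(u)|\leq2\max(1,|u|)$.
\item[(b)] Under Assumption~\ref{ass:margin}, we have $\big\|\varphi_{p,\beta}(\phi_a)-|\phi_a|^p\big\|_1\leq C\beta^{-(p+\delta)/(2-p)}$, where $C$ depends only on $K,p,\delta$.
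\end{enumerate}
\end{lemma}

\subsection{Inference for All $p\geq1$}
\label{sec:all}

To treat the regimes together, set $\beta_n:=1$ when $p\geq2$. Let $\wt\gamma:=f_n'(\phi_a)$ and $\wt\alpha:=T\wt\gamma$. These equal $\gamma_p$ and $\alpha_p$ when $p\geq2$, and otherwise they are the smoothed representers denoted $\gamma_{p,\beta}$ and $\alpha_{p,\beta}$ in~\cite{wss}. The nuisance errors are
\[
\Delta_\phi:=\wh\phi-\phi_a,\qquad\Delta_\mu:=\wh\mu-\mu_0,\qquad
\Delta_\gamma:=\wh\gamma-\wt\gamma,\qquad\Delta_\alpha:=\wh\alpha-\wt\alpha.
\]
We suppress arguments in kernels. As in Equation~\eqref{eq:score}, all versions of $\phi$ and $\gamma$ are evaluated at $x$, all versions of $\mu$ and $\alpha$ are evaluated at $x'$, and $\psi(h)$ stands for $\psi_a(x,x';h)$. The true unsmoothed score is then
\[
m_0:=|\phi_a|^p+\gamma_p\{\psi(\mu_0)-\phi_a\}+\alpha_p\{y'-\mu_0\}.
\]
By the linearity of $\psi$,
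\[
\wh m=f_n(\wh\phi)+\wh\gamma\{\psi(\mu_0)-\phi_a\}+\wh\alpha\{y'-\mu_0\}+\wh\gamma\{\psi(\Delta_\mu)-\Delta_\phi\}-\wh\alpha\Delta_\mu.
\]
Substitute $\wh\gamma=\wt\gamma+\Delta_\gamma$ and $\wh\alpha=\wt\alpha+\Delta_\alpha$ in the last two terms only, and subtract $m_0$. This gives the pointwise identity $\wh m-m_0=A+R$, where
\begin{align}
A&:=(\wh\gamma-\gamma_p)\{\psi(\mu_0)-\phi_a\}+(\wh\alpha-\alpha_p)\{y'-\mu_0\}+\big\{\wt\gamma\,\psi(\Delta_\mu)-\wt\alpha\Delta_\mu\big\},\label{eq:A}\\
R&:=\underbrace{f_n(\phi_a)-|\phi_a|^p}_{\text{smoothing error}}
+\underbrace{f_n(\wh\phi)-f_n(\phi_a)-\wt\gamma\Delta_\phi}_{\text{Taylor error}}
+\underbrace{\Delta_\gamma\{\psi(\Delta_\mu)-\Delta_\phi\}-\Delta_\alpha\Delta_\mu}_{\text{products of errors}}.\label{eq:R}
\end{align}
We will bound $R$ in $L^1$, using no cancellation. Each of the three terms of $A$ has mean zero. A single use of the following classical bound both removes $A$ and linearizes $\Un m_0$.

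\begin{lemma}
\label{lem:u}
If $k$ is square-integrable and $\E[k(Z,Z')]=0$, then
$n\,\E[(\Un k)^2]\leq\|\Pi k\|_2^2+\frac2{n-1}\|k\|_2^2$.
\end{lemma}

\begin{theorem}
\label{thm:main}
Let $p\geq1$, let $Z_1,\dots,Z_n$ be i.i.d.\ from a law satisfying Assumption~\ref{ass:dgp}, and let $\wh g$ be independent of them. If $p<2$, suppose also that Assumption~\ref{ass:margin} holds and that $\beta_n\,n^{-\frac{2-p}{2(p+\delta)}}\to\infty$. Assume the following.
\begin{enumerate}
\item (Nuisance Convergence) We have $\|\wh g-g_p\|_2=o_\P(1)$ and
\[
r_n:=\beta_n\|\Delta_\phi\|_2^2+\|\Delta_\gamma\|_2\Big(\|\Delta_\phi\|_2+\max_{S\subset[d]}\|\Delta_\mu\|_{L^2(Q_S)}\Big)+\|\Delta_\alpha\|_2\|\Delta_\mu\|_2=o_\P(n^{-1/2}).
\]
\item (Boundedness) For a constant $D$, we have $|\wh\phi(X)|,|\wh\mu(X)|\leq D$ almost surely.
\end{enumerate}
Then
\[
\sqrt n(\wh\theta_n-\theta_p)=\frac1{\sqrt n}\sum_{i=1}^n\rho(Z_i)+o_\P(1),
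\]
where
\[
\rho(z):=|\phi_a(x)|^p+\alpha_p(x)\{y-\mu_0(x)\}+\Lambda_p(x)-(p+1)\theta_p,
\qquad\Lambda_p(x):=\E[\gamma_p(X')\psi_a(X',x;\mu_0)].
\]
If $\sigma_p^2:=\Var[\rho(Z)]>0$, then $\sqrt n(\wh\theta_n-\theta_p)\Rightarrow\mathcal N(0,\sigma_p^2)$. In that case, for any consistent estimate $\wh\sigma_n^2$ of $\sigma_p^2$ and any $\tau\in(0,1)$, the interval $\wh\theta_n\pm z_{\tau/2}\wh\sigma_n/\sqrt n$ covers $\theta_p$ with probability tending to $1-\tau$. Here $z_{\tau/2}$ is the upper $\tau/2$ quantile of $\mathcal N(0,1)$.
\end{theorem}

\begin{remark}
\label{rmk:compare}
The hypotheses of Theorems~3.3 and~3.7 of~\cite{wss} imply ours.
\begin{itemize}
\item Their four rate conditions say exactly that each of the four products in $r_n$ is $o_\P(n^{-1/2})$.
\item They assume that $Q_S$ and $P_X$ are mutually absolutely continuous, with $\omega_S\in L^{2+\epsilon}(P_X)$. We need only $Q_S\ll P_X$ and $\omega_S\in L^2(P_X)$.
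\item They assume that $|\phi_a(X)|$ has a density bounded by $Ht^{\delta-1}$ on an interval $(0,c)$. This gives Assumption~\ref{ass:margin} with the same $\delta$ and $K=\max(H/\delta,c^{-\delta})$. We do not need a density.
\item They assume uniform bounds on $\|\wh\gamma\|_\infty$ and $\|\wh\alpha\|_{2+\epsilon}$, which we do not use.
\end{itemize}
As in their statements, consistency is measured against $g_p$. Measuring it against $(\phi_a,\mu_0,\wt\gamma,\wt\alpha)$ gives an equivalent condition; see Remark~\ref{rmk:equiv}.
\end{remark}

\section{Conclusion}

Asymptotic linearity for every power $p\geq1$ of the SHAP curve follows from one pointwise identity and three elementary lemmas. The surrogate enters only through the three bounds in Equation~\eqref{eq:fn} below, so any other surrogate satisfying them yields the same limit. The argument does not identify a nondegenerate limit when the feature is irrelevant. There $\rho=0$, and the theorem says only that $\wh\theta_n=o_\P(n^{-1/2})$. Testing for relevance in that case, a problem raised in~\cite{wss}, would require a finer study of the terms that we discard.

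\appendix

\section{Proofs from Section~\ref{sec:shap}}
\label{app:proofs}

We prove the three lemmas, beginning with the one on the surrogate, and then the theorem.

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Write $\varphi:=\varphi_{p,\beta}$ and $q:=2-p\in(0,1]$.

(a) For $u>0$, put $t:=\beta u^q$ and $G(t):=p\tanh t+qt\sech^2t$. Since $u\,dt/du=qt$ and $u^{p-2}=\beta/t$,
\begin{equation}
\label{eq:G}
\varphi'(u)=u^{p-1}G(t),\qquad
\varphi''(u)=\beta\Big\{(p-1)\frac{G(t)}t+q\,G'(t)\Big\}.
\end{equation}
Because $t\leq\cosh^2t$, we have $0\leq G\leq p+q=2$, which bounds $\varphi'$ as claimed. For the same reason,
\[
G'(t)=2\sech^2t-2qt\sech^2t\,\tanh t
\]
is a difference of two numbers in $[0,2]$. Hence $|G'|\leq2$, and $G(t)\leq2t$ since $G(0)=0$. As $(p-1)+q=1$, Equation~\eqref{eq:G} gives $|\varphi''(u)|\leq2\beta$ and $|\varphi'(u)|\leq2\beta|u|$. All these bounds extend to $u<0$ because $\varphi$ is even. Finally, $0\leq\varphi(u)\leq\beta u^2$ gives $\varphi'(0)=0$. Thus $\varphi'$ is continuous at zero and is $2\beta$-Lipschitz on $\R$.

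(b) Let $V:=|\phi_a(X)|$. Assumption~\ref{ass:margin} gives $\E[V^p\1\{V\leq s\}]\leq Ks^{p+\delta}$ for all $s>0$. Since $1-\tanh v=\int_v^\infty\sech^2t\,dt$, Tonelli's theorem yields
\begin{align*}
\E\big[V^p\{1-\tanh(\beta V^q)\}\big]
&=\int_0^\infty\E\big[V^p\1\{V\leq(t/\beta)^{1/q}\}\big]\sech^2t\,dt\\
&\leq K\beta^{-(p+\delta)/q}\int_0^\infty t^{(p+\delta)/q}\sech^2t\,dt.
\end{align*}
The left side is the $L^1$ norm in the statement, and the last integral is finite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Fix $S\subset[d]$. Conditioning on $(X_S,X')$, and then using that $(X_S,X'_{-S})$ has law $\omega_S\,dP_X$, gives
\[
\E[\gamma(X)h(X_S,X'_{-S})]=\E[(\gamma^Sh)(X_S,X'_{-S})]=\E[(\gamma^S\omega_Sh)(X)].
\]
Summing with the signs and weights of Equation~\eqref{eq:psi} proves the identity. The bounds follow from the triangle inequality together with $\sum_Sw(S)=1$, $|\gamma^S|\leq\|\gamma\|_\infty$, and $\omega_S\leq W\leq W^2$.
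\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:u}]
Let $\xi_{ij}:=k(Z_i,Z_j)+k(Z_j,Z_i)$, so that $n(n-1)\Un k=\sum_{i<j}\xi_{ij}$, and expand the square of this sum. Products with no common index have mean zero. There are $n(n-1)(n-2)$ products with exactly one common index. Conditioning on the shared observation shows that each has mean $\|\Pi k\|_2^2$. Each of the $\binom n2$ squares has mean at most $4\|k\|_2^2$. Therefore
\[
n\,\E[(\Un k)^2]\leq\frac{n-2}{n-1}\|\Pi k\|_2^2+\frac2{n-1}\|k\|_2^2.\qedhere
\]
\end{proof}

\subsection{Proof of Asymptotic Linearity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We condition on $\wh g$, which leaves the sample i.i.d. We may assume $\|\wh g-g_p\|_2<\infty$, since this holds with probability tending to one. The letter $C$ denotes constants that depend on neither $n$ nor $\wh g$. All we need to know about $f_n$ is that
\begin{equation}
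\label{eq:fn}
|\wt\gamma|\leq C,\qquad
\big|f_n(\wh\phi)-f_n(\phi_a)-\wt\gamma\Delta_\phi\big|\leq C\beta_n\Delta_\phi^2,\qquad
b_n:=\big\|f_n(\phi_a)-|\phi_a|^p\big\|_1=o(n^{-1/2}).
\end{equation}
For $p\geq2$, this holds with $b_n=0$, because $|u|^p$ is twice continuously differentiable and $\phi_a,\wh\phi$ are bounded. For $p<2$, it follows from Lemma~\ref{lem:smooth} and the growth condition on $\beta_n$.

\medskip\noindent\textbf{Bounding $R$.}
Apply Equation~\eqref{eq:fn} to the smoothing and Taylor errors in Equation~\eqref{eq:R}. Apply Cauchy--Schwarz and Lemma~\ref{lem:rep} to the products. The result is
\[
\|R\|_1\leq b_n+Cr_n=o_\P(n^{-1/2}).
\]

\medskip\noindent\textbf{Bounding $A$.}
In Equation~\eqref{eq:A}, the first term has mean zero given $X$, and the second has mean zero given $X'$. The third has mean zero by Lemma~\ref{lem:rep} with $\gamma=\wt\gamma$ and $h=\Delta_\mu$. The factors $\psi(\mu_0)-\phi_a$, $y'-\mu_0$, and $\wt\gamma$ are bounded by $C$, so the bounds in the same lemma give
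\[
\|A\|_2\leq C\|\wh g-g_p\|_2+C\|W\Delta_\mu\|_2.
\]
Since $|\Delta_\mu|\leq C$, for every $M>0$ we have
\[
\|W\Delta_\mu\|_2\leq M\|\Delta_\mu\|_2+C\|W\1\{W>M\}\|_2.
\]
For fixed $M$, the first term is $o_\P(1)$. The second does not depend on $n$, and it tends to zero as $M\to\infty$ because $W\in L^2$. Hence $\|A\|_2=o_\P(1)$.

\medskip\noindent\textbf{Computing the Influence Function.}
Integrating out one argument of $m_0$ at a time, and using $\gamma_p\phi_a=p|\phi_a|^p$, we find
\begin{align*}
\E[m_0(z,Z')]&=|\phi_a(x)|^p,\\
\E[m_0(Z',z)]&=\theta_p+\Lambda_p(x)-p\theta_p+\alpha_p(x)\{y-\mu_0(x)\}.
\end{align*}
The first line shows that $m_0-\theta_p$ has mean zero. Adding the two lines shows that $\Pi(m_0-\theta_p)=\rho$, so $\rho$ has mean zero too. Both $m_0$ and $\rho$ are square-integrable, because $|\alpha_p|\leq CW$ and their other ingredients are bounded.

\medskip\noindent\textbf{Combining the Bounds.}
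Define the kernel
\[
k(z,z'):=m_0(z,z')-\theta_p-\rho(z)+A(z,z').
\]
It has mean zero and satisfies $\|k\|_2\leq C+\|A\|_2$. Also, $\Pi k=\rho-\rho+\Pi A=\Pi A$, so $\|\Pi k\|_2\leq2\|A\|_2$ by Jensen's inequality. The identity $\wh m=m_0+A+R$ gives
\[
e_n:=\sqrt n(\wh\theta_n-\theta_p)-\frac1{\sqrt n}\sum_{i=1}^n\rho(Z_i)=\sqrt n\,\Un k+\sqrt n\,\Un R.
\]
Using Lemma~\ref{lem:u} for the first term and the triangle inequality for the second,
\[
\E\big[|e_n|\bigm|\wh g\big]\leq2\|A\|_2+\sqrt{\frac2{n-1}}\big(C+\|A\|_2\big)+\sqrt n\,\|R\|_1=o_\P(1).
\]
We now remove the conditioning. For any $\eta>0$, Markov's inequality and bounded convergence give
\[
\P(|e_n|>\eta)\leq\E\Big[\min\Big\{1,\eta^{-1}\E\big[|e_n|\bigm|\wh g\big]\Big\}\Big]\to0.
\]
This is the claimed expansion. Asymptotic normality and coverage follow from the central limit theorem for the i.i.d.\ variables $\rho(Z_i)$ and Slutsky's lemma.
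\end{proof}

\begin{remark}
\label{rmk:equiv}
The proof never uses convergence of the smoothed representers. They do converge, which gives the equivalence noted in Remark~\ref{rmk:compare}. Let $p<2$. In Equation~\eqref{eq:G}, $G(t)\to p$ as $t\to\infty$. Since $\beta_n\to\infty$ and $f_n'(0)=0$, we get $\wt\gamma\to\gamma_p$ almost surely, with $|\wt\gamma|\leq C$. Conditional dominated convergence then gives $\wt\alpha\to\alpha_p$ almost surely, with $|\wt\alpha|\leq CW$. By dominated convergence, both limits also hold in $L^2(P_X)$.
\end{remark}

\end{document}
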